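# Can Competition Between ISPs Replace Net-Neutrality? Collusion in a Repeated Internet Market with Small Frictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an infinitely repeated version of the non-neutrality game of Lotfi, Sarkar and Kesidis. There are $m$ Internet Service Providers (ISPs), of which $k$ are non-neutral, and $n$ Content Providers (CPs), each of which adds value for End-Users (EUs). Strategies are pure, actions are public, and the market is fully covered. Frictions are small: these are the inertia of EUs, the advantage of the premium lane, and the cost of withholding content.

If all ISPs are neutral, access fees are close to cost in every equilibrium whenever the discount factor $\delta$ is below $1-1/m$. Non-neutrality lets ISPs pay CPs to police a cartel. For equilibria in which content is withheld only in the period of an ISP's deviation, we prove that the critical discount factor falls to $(k-1)/(k+n(k-1))$ for every $k\ge1$. This is less than $1/(n+1)$, however many ISPs compete. At every other discount factor we determine the highest fee in such equilibria exactly, as frictions vanish. If content may be withheld permanently and $m\ge3$, then at every $\delta>0$ a single non-neutral ISP suffices for a markup above the entire value of the content.

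## I. Introduction

### A. Motivation

A standard argument against net-neutrality rules is that competition between ISPs already protects EUs [2]. A related proposal is to keep one neutral ISP in the market and leave the others unregulated [3].

Lotfi, Sarkar and Kesidis [1] identified a force that these arguments omit. A CP can move subscribers from one ISP to another by withholding her content, and a non-neutral ISP can pay her through a negative price for the premium lane. They analyzed one period with two ISPs and one CP. They left open both larger markets and repeated interaction.

These two questions belong together. In a repeated market, many competitors protect EUs because each can take the whole market with a small price cut. That protection fails if CPs strip the price cutter of content before EUs move. But the price cutter can also bribe the CPs to stay. Whether competition works depends on who wins this bidding contest, and we determine the answer.

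### B. Model and Formulation

In each period ISPs set access fees, non-neutral ISPs announce side-payments, CPs choose qualities, and EUs subscribe. We study pure Sub-game Perfect Nash Equilibria (SPNE) when frictions are small. This regime looks favorable to deregulation, since EUs switch easily and the premium lane is barely faster than the free one. We call an SPNE *covert* if content is withheld only in a period in which some ISP has just deviated.

### C. Analytical Results

Let $V$ be the value of all the content to an EU. The following hold as frictions vanish.

1. For all $m\ge2$, $k\ge1$ and $n\ge1$, and every discount factor but one, a convex program in two variables gives the highest markup in a covert SPNE (Theorem 1). Contents may be substitutes or complements.
2. This markup is positive above the critical discount factor $(k-1)/(k+n(k-1))$ and zero below it. Under neutrality it is zero for all $\delta<1-1/m$ (Theorem 3).
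3. A more fragmented content industry helps the cartel. With many small CPs of additive value, a markup close to $V$ is sustainable for $\delta\ge1/5$ and any number of ISPs (Corollary 1).
4. Neutral ISPs place no constraint on markups below $V$ (Corollary 2).
5. Without covertness, and with $m\ge3$ and $k\ge1$, markups above $V$ are sustainable at every $\delta>0$ (Theorem 2).

### D. Numerical Results

We evaluate the formulas for equal CPs and for the market of [1]. With ten equal additive CPs and $\delta=0.2$, no number of ISPs rules out a markup close to $0.8V$.

### E. Related Works

The models of competing ISPs in [1], [3]–[5] are not repeated games. In [6], collusion is an assumed coalition of an ISP and a CP. Here it must be self-enforcing.

The closest mechanism is that of Hatfield, Kominers, Lowery and Barry [7]; see also [8]. They show that collusion can survive many firms when rivals refuse to join a price cutter's syndicate and are rewarded later. Reaction within the period also appears in [9]. Rewards tailored to the deviation appear in [10], and paying intermediaries to exclude a rival appears in [11]. We use all these ideas. The cheapest way to bribe a group against a counter-offer comes from vote buying [12], and its expression as a fractional covering number is in [13]. Our punishments are of the stick-and-carrot type [14], with up-front transfers as in [15].

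In our market the enforcers are third parties, and each controls only part of the product's value. A price cutter can replace missing content by a deeper discount, and the enforcers' rewards are financed by the markup they protect. Our contribution is to solve this fixed-point problem with matching upper and lower bounds. This yields the dependence on the content industry and on the number of neutral ISPs.

### F. Organization of the Paper

Section II gives the model, Section III the equilibria, and Section IV the neutral benchmark. Section V contains examples and comments on regulation, and Section VI discusses the assumptions. The proofs are in the appendices.

## II. Model and Formulation

There are $m\ge2$ ISPs, a set $J$ of $n\ge1$ CPs, and a unit mass of EUs. We write $x^+=\max(x,0)$.

### A. Internet Service Providers

ISPs $1,\dots,k$ are non-neutral and the other $\ell=m-k$ are neutral. ISP $i$ sets a *markup* $p_i$, her access fee minus the common service cost. Markups lie in $[0,P]$ for neutral ISPs and in $[-P,P]$ for non-neutral ones.

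A non-neutral ISP $i$ also offers each CP $j$ a side-payment $b_{ij}$, which she pays if $j$ uses her premium lane. A negative offer is a charge to the CP. For neutral ISPs we set $b_{ij}=0$. If $D_i$ is her share of EUs, ISP $i$ earns the subscription revenue $p_iD_i$ minus her accepted offers.

### B. Content Providers

CP $j$ chooses a quality $q_{ij}\in\{0,q_f,q_p\}$ on each ISP, where $0<q_f<q_p$. The premium quality $q_p$ is available only on non-neutral ISPs. She *withholds* from $i$ if $q_{ij}=0$. Her payoff in a period is

$$\kappa_j\sum_iD_iq_{ij}+\sum_ib_{ij}\mathbf 1\{q_{ij}=q_p\}-h_j\mathbf 1\{q_{ij}=0\text{ for some }i\}.$$

Here $\kappa_j>0$ is her advertising rate. The cost $h_j>0$ ensures that withholding is never free, even from an ISP that ends up with no subscribers.

### C. End-Users

In each period every EU joins the ISP that maximizes $w_i-\xi_i$, where $w_i=u(q_{i1},\dots,q_{in})-p_i$ and $u$ is nondecreasing. The transport costs $\xi_i$ vary across EUs, and their pairwise differences have no atoms. Their joint law is invariant under permuting the non-neutral ISPs, and under permuting the neutral ISPs.

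Let $v(S)$ be the value of receiving the contents of $S\subseteq J$. The function $v$ is nondecreasing, $v(\emptyset)=0$, and $V=v(J)$. Each CP adds value: $v(J\setminus\{j\})<V$. We take $P>2V$.

**Definition 1.** The market is an *$\varepsilon$-market* if

- $|\xi_i-\xi_{i'}|\le\varepsilon$ for all EUs and all $i,i'$;
- $v(S)\le u(q)\le v(S)+\varepsilon$ whenever $S=\{j:q_j>0\}$;
- $\kappa_j(q_p-q_f)\le\varepsilon$ and $h_j\le\varepsilon$ for all $j$.

Shares are continuous in $w$, and raising $w_i$ weakly lowers every other share. In an $\varepsilon$-market,

$$w_i\ge w_{i'}+\varepsilon\quad\Longrightarrow\quad D_{i'}=0.\tag{1}$$

### D. Formulation

Each period $s=0,1,\dots$ has the four stages of [1]:

1. ISPs set markups.
2. Non-neutral ISPs make offers.
3. CPs choose qualities.
4. EUs subscribe.

Moves within a stage are simultaneous, and all earlier moves are observed. ISPs and CPs maximize present values with discount factor $\delta\in(0,1)$. We write $\beta=\delta/(1-\delta)$, and bound offers by $|b_{ij}|\le P/(1-\delta)$.

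Apart from $h_j$ and the bounds on actions, the game of [1] is one period of the case $m=2$, $k=n=1$. As there, SPNE means SPNE in pure strategies. The *average markup* of a period is $R=\sum_ip_iD_i$.

**Definition 2.** An SPNE is *covert* if, after every history of completed periods, the outcome it prescribes for the next period has no withholding.

In the theorems, $m,k,n,v,\delta,P$ are fixed. "For small $\varepsilon$" means in every $\varepsilon$-market with $\varepsilon$ below some positive threshold.

## III. The Sub-Game Perfect Nash Equilibria

Throughout this section $k\ge1$.

### A. The cost of undercutting

Suppose an ISP undercuts her rivals by $x$. Call $S\subseteq J$ *$x$-blocking* if losing its content outweighs the discount, that is, $V-v(J\setminus S)>x$. For $x\ge0$ and $B\ge0$ define

$$\tau(x)=\min\Big\{\sum_jy_j:\ y\ge0,\ \sum_{j\in S}y_j\ge1\text{ for every }x\text{-blocking }S\Big\},$$

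$$\varphi(B)=\min_{x\ge0}\ \{x+B\tau(x)\}.$$

Suppose the cartel can promise a total reward $B$ to whichever CPs withhold. The price cutter must then offer at least $B$ to every blocking set, which costs her $B\tau(x)$. So $\varphi(B)$ is her cheapest combination of discount and bribes.

Only the finitely many values $x=V-v(T)$, $T\subseteq J$, matter in this minimum. Moreover $\tau(0)=n$, $\tau(V)=0$, and $\tau(x)\ge1$ for $x<V$. Hence $\varphi$ is continuous, concave and nondecreasing, and

$$\min(B,V)\le\varphi(B)\le\min(nB,V),\qquad\varphi(B)=nB\ \text{ for small }B.\tag{2}$$

### B. Covert equilibria

Let $\psi(p)=p-(1-\delta^\ell)(p-V)^+$. Let $p^*$ be the largest $p\in[0,P]$ for which some $f\in[0,V]$ satisfies

$$k(p-f)^++\ell(p-V)^+\le\frac p{1-\delta},\tag{3}$$

$$f\le\varphi\big(\delta f+\delta\beta\,\psi(p)\big).\tag{4}$$

The feasible set is compact and contains $(0,0)$. Finally, let

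$$\delta_k=\frac{k-1}{k+n(k-1)}.$$

**Theorem 1.** *We have $p^*=0$ if $\delta<\delta_k$, and $p^*>0$ if $\delta>\delta_k$. For every $\eta>0$ the following hold for small $\varepsilon$.*

1. *In every covert SPNE, the average markup is at most $p^*+\eta$ in every period.*
2. *If $\delta>\delta_k$, there is a covert SPNE in which, in every period, every ISP's markup is at least $p^*-\eta$ and side-payments total at most $\eta$.*

The variable $f$ is the cost of undercutting for a non-neutral ISP. A neutral ISP cannot bribe, so her cost is $V$. Inequality (3) says that the cartel's revenue must cover the sum of its members' temptations. In (4), the argument of $\varphi$ is the largest reward that the cartel can credibly promise. The function $\psi$ accounts for revenue that must be left to neutral ISPs, who cannot pass it on.

For $k\ge2$ the threshold can be written as

$$\frac1{\delta_k}=\frac k{k-1}+n .$$

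The first term is the reciprocal of the usual threshold for $k$ price-setting firms. Each CP adds one to it. The reason is that a small price cut is defeated by any single CP. The price cutter must therefore outbid the same reward $n$ times, while the cartel pays it only once.

### C. Dependence on the market structure

Let $p_\infty$ be the largest solution of $p=\varphi(\beta p)$.

**Corollary 1.**

1. *For all $m$ and $k\ge1$ we have $p^*\ge p_\infty$, and $p^*\to p_\infty$ as $k\to\infty$.*
2. *$p_\infty>0$ if and only if $\delta\ge1/(n+1)$. If $\delta\ge1/2$, then $p_\infty=V$.*
3. *If $\delta>1/(n+1)$ and $0<p<p_\infty$, then for small $\varepsilon$ some covert SPNE has average markup $p$ in every period. The threshold on $\varepsilon$ does not depend on $m$ or $k$.*
4. *Let $v$ be additive, with no CP worth more than $\mu V$. Then $p_\infty=V$ if $\beta\ge(1+\mu)^2/4$, and $p_\infty\to V\min(1,4\beta)$ as $\mu\to0$.*
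5. *Merging two CPs never raises $p^*$.*

**Corollary 2.** *The quantity $\min(p^*,V)$ does not depend on the number $\ell$ of neutral ISPs. It is nonincreasing in $k\ge1$, and equals $V$ whenever $k\le1/(1-\delta)$.*

### D. Unrestricted equilibria

If CPs may withhold permanently, the cartel has a second instrument. One ISP serves everyone at a high fee, while the others post low fees and carry no content. After a deviation, the CPs restore content on the cheap ISPs. A deviator must therefore undercut the low fee.

Let $p^\circ$ be the unique positive solution of $p=V+\varphi(\beta p)$. It is unique because $(V+\varphi(\beta p))/p$ is strictly decreasing. By (2), $V<p^\circ\le2V$. Let

$$\lambda_k=1-\frac1{k(1-\delta)}.$$

**Theorem 2.** *Let $m\ge3$, $k\ge1$ and $\delta\in(0,1)$.*

1. *If $V<p<p^\circ$, then for small $\varepsilon$ there is an SPNE in which every EU pays the markup $p$ in every period. The threshold on $\varepsilon$ does not depend on $m$ or $k$.*
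2. *Suppose $\lambda_k>0$, and let $p_k^\circ$ solve $\lambda_kp=V+\varphi(\beta p)$. For every $\eta>0$ and small $\varepsilon$, the average markup is at most $p_k^\circ+\eta$ in every period of every SPNE.*

Since $p_k^\circ\to p^\circ$, the two bounds meet as $k\to\infty$. We do not determine the exact unrestricted maximum for finite $k$.

## IV. Benchmark: All ISPs Are Neutral

**Theorem 3.** *Let $k=0$ and $\delta<1-1/m$. In every SPNE of an $\varepsilon$-market, no CP ever withholds, and the average markup is at most $2\varepsilon/\lambda_m$ in every period.*

Under neutrality a CP can secure her highest feasible payoff on her own. She can be neither rewarded nor punished, so she cannot be recruited.

## V. Numerical Results

### A. Sustainable markups

For $n$ equal additive CPs, $\tau(tV/n)=n/(t+1)$ for $t=0,\dots,n-1$. Hence

$$\frac{p_\infty}V=\min\Big\{1,\ \min_{0\le t<n,\ t+1>n\beta}\frac{t(t+1)}{n(t+1-n\beta)}\Big\}.$$

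The table lists this ratio. Under neutrality every entry would be zero for all $m\ge2$.

| | $\delta=0.10$ | $0.15$ | $0.20$ | $0.30$ | $0.40$ |
|---|---|---|---|---|---|
| $n=2$ | 0 | 0 | 0 | 0 | 1 |
| $n=5$ | 0 | 0 | 0.533 | 1 | 1 |
| $n=10$ | 0.225 | 0.486 | 0.800 | 1 | 1 |
| $n\to\infty$ | 0.444 | 0.706 | 1 | 1 | 1 |

In the market of [1] we have $k=\ell=n=1$ and $\varphi(B)=\min(B,V)$. As $\delta\to0$, $p^*\to V$. This is the small-friction limit of the markup in their low-inertia equilibrium (a). At $\delta=1/4$, (3) and (4) give $p^*=39V/23$, with $f=3V/23$.

### B. Implications for regulation

In the equilibrium of Theorem 1, the ISPs keep almost all of the markup and each CP earns slightly more than under neutrality. The EUs bear the cost. On the equilibrium path a regulator sees no withholding and only negligible side-payments.

Two partial remedies do not restore the benchmark. First, by Corollary 2, adding neutral ISPs does not reduce $\min(p^*,V)$. Converting some but not all non-neutral ISPs to neutrality can only raise it.

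Second, a cap on what ISPs may charge CPs leaves Theorems 1 and 2 unchanged. The deviations in Appendix B use nonnegative offers, and no CP ever pays in the equilibria of Appendix C. The payments that sustain the cartel run from ISPs to CPs.

## VI. Generalization and Future Research

The results describe which fees can be sustained, and do not predict which equilibrium is played. They separate the two regimes when $\delta<1-1/m$. More patient ISPs can collude by the usual threat of a price war.

The exact formula is a small-friction limit, although Lemma 3 gives sufficient conditions for any $\varepsilon$. The construction needs public offers, because rewards depend on the bribes refused. The upper bounds need pure strategies. Secret offers, mixed strategies and large inertia remain open.

Theorem 3 uses full coverage. If high fees drove EUs off the Internet, CPs would have a stake in the fees even under neutrality, and the benchmark would need a new analysis.

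## Appendix A: The Program (3)–(4)

**Lemma 1.** *Every feasible pair $(p^*,f^*)$ has $f^*\le p^*$. If $\delta<\delta_k$, then $p^*=0$. If $\delta>\delta_k$, then $p^*>0$, and there are pairs with $0<f<p<P$, $f<V$, and $p$ arbitrarily close to $p^*$, that satisfy (3) and (4) strictly.*

*Proof.* If $f^*>p^*$, then $(f^*,f^*)$ is feasible, contradicting maximality.

Multiplying by $k(1-\delta)$ shows that $n\delta(\lambda_k+\beta)-\lambda_k$ has the sign of $\delta-\delta_k$.

Let $\delta<\delta_k$. Then $\lambda_k>0$, and (3) gives $p\le f/\lambda_k$. By (2) and (4),
$$f\le n\delta(f+\beta p)\le\frac{n\delta(\lambda_k+\beta)}{\lambda_k}\,f.$$
The coefficient is less than one, so $f=p=0$.

Let $\delta>\delta_k$. The inequality $\theta<n\delta(\theta+\beta)$ holds at $\theta=\lambda_k^+$, hence at some $\theta\in(\lambda_k^+,1)$. By (2), $(p,\theta p)$ satisfies both constraints strictly for small $p>0$. Both constraints are convex, because $\psi$ is concave and $\varphi$ is concave and nondecreasing. The interior points of the segment from this pair to $(p^*,f^*)$ have the required properties. ∎

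## Appendix B: Proofs of the Upper Bounds

Let $\mathcal E$ be either the set of covert SPNE, with $\gamma=0$, or the set of all SPNE, with $\gamma=V$. In both cases, the continuation of a member of $\mathcal E$ after any history of completed periods is in $\mathcal E$. We may assume that $\mathcal E$ is nonempty.

For $\sigma\in\mathcal E$, let $R_s$ be the average markup in period $s$ and $U_i$ the present value of ISP $i$. Let $C_j$ be the present value of CP $j$ minus $\kappa_jq_f/(1-\delta)$. An ISP can always choose zero markup and zero offers, and a CP can always choose $q_f$ everywhere. So $U_i\ge0$ and $C_j\ge0$. Side-payments cancel in the sum, so with $e=n\varepsilon/(1-\delta)$,

$$\sum_iU_i+\sum_jC_j\le\sum_{s\ge0}\delta^sR_s+e.\tag{5}$$

Define
$$\bar R=\Big(\sup_{\mathcal E}R_0\Big)^+,\qquad\bar C=\sup_{\mathcal E}\sum_jC_j,\qquad f=\varphi(\delta\bar C).$$
Then $R_s\le\bar R\le P$ for all $s$. By (5), $\delta\bar C<P/(1-\delta)$ for small $\varepsilon$.

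**Lemma 2.** *In every $\sigma\in\mathcal E$, a non-neutral ISP has $U_i\ge R_0-\gamma-f-4\varepsilon$, and a neutral ISP has $U_i\ge R_0-\gamma-V-4\varepsilon$.*

*Proof.* Let $d$ be the lowest markup in period 0. The ISP posting it has $w\ge V-\gamma-d$, and every ISP has $w_i\le V+\varepsilon-p_i$. By (1), $R_0\le d+\gamma+2\varepsilon$.

Let $i$ be non-neutral. Take $B$ with $\delta\bar C<B<P/(1-\delta)$. Let $x$ attain $\varphi(B)$, and let $y\in[0,1]^J$ attain $\tau(x)$. We claim that $U_i\ge d-2\varepsilon-\varphi(B)$.

This is trivial if $d-x-2\varepsilon<0$. Otherwise, let $i$ deviate to the markup $d-x-2\varepsilon$ and then offer $b_{ij}=By_j$. Let $S$ be the set of CPs who do not take her premium lane, and let $\sigma'$ be the continuation that follows.

A CP $j\in S$ could change $q_{ij}$ to $q_p$ and nothing else. This weakly lowers the share of every other ISP. So it weakly raises her average quality $q_p-\sum_{i'}D_{i'}(q_p-q_{i'j})$. It does not raise her withholding cost, and it earns $By_j$. Her continuation value would still be at least $\kappa_jq_f/(1-\delta)$. Subgame perfection therefore gives $By_j\le\delta C_j(\sigma')$.

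Summing over $S$ gives $B\sum_{j\in S}y_j\le\delta\bar C<B$. Hence $S$ is not $x$-blocking, and $v(J\setminus S)\ge V-x$. So $w_i\ge V-d+2\varepsilon$, while every rival has $w\le V+\varepsilon-d$. By (1), ISP $i$ serves all EUs. She pays at most $B\tau(x)$ and her continuation value is nonnegative, which proves the claim. Now let $B\downarrow\delta\bar C$.

A neutral ISP serves all EUs at the markup $d-V-2\varepsilon$, whatever the CPs do. If that markup is negative, her bound is trivial. ∎

*Proof of Theorem 1, part 1.* Take $\gamma=0$. Combining Lemma 2 with (5) and taking the supremum over $\mathcal E$,

$$k(\bar R-f-4\varepsilon)^++\ell(\bar R-V-4\varepsilon)^+\le\frac{\bar R}{1-\delta}+e.\tag{6}$$

Fix $\sigma\in\mathcal E$, and let $A_s$ be the total present value of the neutral ISPs from period $s$. Their payoffs are nonnegative in every period. By Lemma 2, for $s\ge1$,
$$A_1\ge\delta^{s-1}A_s\ge\ell\,\delta^{s-1}(R_s-V-4\varepsilon).$$
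Averaging over $s=1,\dots,\ell$ gives $A_1\ge\sum_{s=1}^\ell\delta^{s-1}(R_s-V-4\varepsilon)$, which also holds if $\ell=0$. Together with $A_1\ge0$, this yields

$$\sum_{s\ge1}\delta^{s-1}R_s-A_1\le\frac{\min\{\bar R,\ (1-\delta^\ell)V+\delta^\ell\bar R\}+4\varepsilon}{1-\delta}=\frac{\psi(\bar R)+4\varepsilon}{1-\delta}.$$

Applying Lemma 2 to one non-neutral ISP gives $\sum_iU_i\ge R_0-f-4\varepsilon+\delta A_1$. Substituting in (5), we get $\bar C\le f+\beta\psi(\bar R)+(n+4)\varepsilon/(1-\delta)$. Hence

$$f\le\varphi\big(\delta f+\delta\beta\psi(\bar R)+\beta(n+4)\varepsilon\big).\tag{7}$$

Along any sequence of $\varepsilon$-markets with $\varepsilon\to0$, the pairs $(\bar R,f)$ lie in $[0,P]\times[0,V]$. By (6) and (7), each limit point satisfies (3) and (4). So $\limsup\bar R\le p^*$. ∎

*Proof of Theorem 2, part 2.* Take $\gamma=V$. Lemma 2 and (5) give
$$k(\bar R-V-f-4\varepsilon)\le\frac{\bar R}{1-\delta}+e,\qquad f\le\varphi(\beta\bar R+\delta e).$$
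As $\varepsilon\to0$, each limit point $p$ of $\bar R$ satisfies $\lambda_kp\le V+\varphi(\beta p)$. Hence $p\le p_k^\circ$. ∎

## Appendix C: Construction of the Equilibria

Fix a nonempty set $K$ of non-neutral ISPs, called *payers*, and let $\bar r=2\varepsilon/\delta$. A *plan* prescribes markups and qualities for each date $s\ge0$, such that at every date:

- every CP takes the premium lane of every payer;
- every ISP with a positive share carries all the content;
- the payers have equal subscription revenues, and the other non-neutral ISPs have none.

Let $\pi_i^s$ be the subscription revenue of ISP $i$ at date $s$. For a non-payer, let $U_i^s=\sum_{t\ge s}\delta^{t-s}\pi_i^t$. For a payer, let $U_i^0=0$ and

$$U_i^s=\sum_{t\ge s}\delta^{t-s}\Big(\pi_i^t-\frac{n\bar r}{|K|}\Big)\quad(s\ge1),\qquad Z=|K|\,(\pi_i^0+\delta U_i^1).$$

Thus $U_i^s$ is the present value of ISP $i$ when the payers hand out the fund $Z$ at date 0 and pay each CP $\bar r$ at every later date. Note that $Z\le P/(1-\delta)$. Let $d_i^s$ be the lowest markup among the rivals of $i$ at date $s$.

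**Lemma 3.** *Let $H$ and $L$ be plans in an $\varepsilon$-market, with funds $Z_H,Z_L>n\bar r$, such that neutral ISPs earn nothing in $L$. Put $B=\delta Z_H-2n\varepsilon>0$. Suppose that in both plans, at all dates,*

$$U_i^s\ge\begin{cases}(d_i^s+2\varepsilon-\varphi(B))^+&\text{if $i$ is non-neutral},\\(d_i^s+2\varepsilon-V)^+&\text{if $i$ is neutral}.\end{cases}\tag{8}$$

*Then for any $s_0\ge1$, some SPNE follows $H$ from date $s_0$ and pays each CP $\bar r$ per period. It is covert if neither plan has withholding.*

*Proof.* **Strategies.** A state consists of a plan, a date $s$, and amounts $r_j\ge0$ owed to the CPs. These satisfy $r_j\le\bar r$ if $s\ge1$, and $\sum_jr_j\le Z$ if $s=0$. Play starts in $H$ at date $s_0$, with all $r_j=\bar r$.

ISPs post the markups of the plan. Each payer offers $r_j/|K|$ to CP $j$, and the other non-neutral ISPs offer zero. If no ISP deviates, the CPs choose the qualities of the plan and the date advances. CP $j$ is then owed $\bar r$ if she complied, and zero otherwise.

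Now suppose some ISP deviates. If exactly one ISP deviates at the first stage in which a deviation occurs, she is the *culprit*. Otherwise there is no culprit. Play continues as follows.

*Stage 2, after a deviation in Stage 1.* Each non-neutral ISP other than the culprit offers zero to all CPs if her markup is nonnegative. Otherwise she makes the lowest admissible offers. A non-neutral culprit makes offers that maximize her current payoff, given these offers and the rule for Stage 3. We show below that such offers exist.

*Stage 3.* For a culprit $i$, put $x=d_i^s+2\varepsilon-p_i$. She is *blocked* if some $x$-blocking set $S$ has $\sum_{j\in S}b_{ij}^+<B$. When $x<0$, the empty set qualifies. If she is blocked, fix one such $S$, depending only on the state and her own actions. In all other cases let $S=\emptyset$.

The CPs in $S$ withhold from the culprit. For every other ISP–CP pair, the CP chooses $q_p$ if the ISP is non-neutral and the offer is nonnegative, and chooses $q_f$ otherwise.

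*Next state.* Play moves to date 0 of $H$ if there is a non-neutral culprit, and to date 0 of $L$ otherwise. Let $Z$ be the fund of that plan. Put $c_j=b_{ij}^+$ for $j\in S$ and $c_j=0$ for $j\notin S$. A CP who did not comply is owed zero. A CP who complied is owed $r_j'$, where

$$\delta r_j'=c_j+\frac{\delta Z-\sum_{j'}c_{j'}}n\ \ge\ c_j+2\varepsilon.\tag{9}$$

If all CPs comply, then $\sum_jr_j'=Z$. The culprit and all non-neutral ISPs then have continuation value zero.

Payoffs are bounded and discounted, and actions are observed. So it suffices to rule out profitable deviations at a single stage [16, Theorem 4.2].

**Incentives of CPs.** A blocked culprit has
$$w_i\le v(J\setminus S)+\varepsilon-p_i<V-d_i^s-\varepsilon.$$
Her cheapest rival carries all the content, so by (1) she has no subscribers.

Thus a complying CP always earns at least $\kappa_jq_f$ from advertising. She accepts no negative offer, and forgoes positive offers worth only $c_j$. Her current gain from deviating is at most
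$$c_j+\kappa_j(q_p-q_f)+h_j\le c_j+2\varepsilon.$$
Her only future loss is the next period's payment, and by (9) it is at least this large in present value. If no ISP has deviated, her gain is at most $2\varepsilon=\delta\bar r$, which is again her loss.

**Offers after a deviation in Stage 1.** The continuation value of each non-neutral ISP is zero whatever she offers. The offers of a non-culprit affect only her own payments and the qualities on her own network, and she can never collect a charge. Her prescribed offers cost nothing. They maximize her share if her markup is nonnegative, and minimize it otherwise. So they are optimal.

For the culprit, offers that leave her blocked yield at most zero. If there are any, then zero offers also leave her blocked and yield exactly zero. Group the remaining offers by the set of CPs who receive a nonnegative offer. Within a group her share is constant, and the accepted offers range over a compact set. So her maximum is attained.

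**First deviations by ISPs.** A deviation in Stage 1, or in Stage 2 after compliance in Stage 1, makes the deviator $i$ the culprit. Her continuation value is zero. Her current payoff is at most zero if she is blocked or if $p_i\le0$.

Suppose she is not blocked and $p_i>0$. Then $x\ge0$. If she is non-neutral, the vector $(b_{ij}^+/B)_j$ is feasible for $\tau(x)$, and all her nonnegative offers are accepted. She earns at most
$$p_i-B\tau(x)\le p_i+x-\varphi(B)=d_i^s+2\varepsilon-\varphi(B).$$
If she is neutral, then $J$ is not $x$-blocking. So $x\ge V$, and she earns at most $p_i\le d_i^s+2\varepsilon-V$.

Compliance yields at least $U_i^s$ in every state. By (8), the deviation is not profitable.

Finally, every history of completed periods leads to a state, whose prescribed qualities are those of a plan. This gives the statement on covertness. ∎

*Proof of Theorem 1, part 2.* Take $(p,f)$ from Lemma 1 with $p>p^*-\eta/2$. Choose $V'\in(f,V)$ so that (3) and (4) remain strict when $V'$ replaces $V$ in (3) and in $\psi$. Put $g=(p-V')^+$ and

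$$R_0=f,\qquad R_s=p-g+\delta^{(\ell+1-s)^+}g\quad(s\ge1),\qquad a_s=(1-\delta)\,\ell g\,\mathbf 1\{s>\ell\}.$$

The sequence $R_s$ is nondecreasing and equals $p$ for $s>\ell$. The strict form of (3) gives $a_s<p$.

**The plans.** All non-neutral ISPs are payers. In $H$, the CPs choose $q_p$ on non-neutral ISPs and $q_f$ on neutral ones. Non-neutral ISPs post $R_s$. Neutral ISPs post $R_s+z_s$, with $z_s\in[-3\varepsilon,2\varepsilon]$ chosen so that their total revenue is $a_s$.

Such a $z_s$ exists for small $\varepsilon$, by continuity. Indeed, by (1), they have no subscribers at $z_s=2\varepsilon$ and all subscribers at $z_s=-3\varepsilon$. We take $z_s=2\varepsilon$ when $a_s=0$. The payers' total revenue is within $3\varepsilon$ of $R_s-a_s$, and $d_i^s\le R_s+2\varepsilon$.

The plan $L$ repeats date 0 of $H$ forever.

**Present values in $H$.** For $s\ge1$, each neutral ISP has
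$$U_i^s=\delta^{(\ell+1-s)^+}g=(R_s-V')^+.$$
Each payer has $kU_i^s=Y_s+O(\varepsilon)$, uniformly in $s\ge1$, where

$$Y_s=\sum_{t\ge s}\delta^{t-s}R_t-\ell(R_s-V')^+\ \ge\ \frac{R_s}{1-\delta}-\ell(R_s-V')^+\ >\ k(R_s-f).$$

To see the last inequality, consider $R\mapsto k(R-f)^++\ell(R-V')^+-R/(1-\delta)$. This function is convex, zero at $0$ and negative at $p$, so it is negative on $(0,p]$. Since $R_s$ takes finitely many values, each payer has $U_i^s\ge R_s-f$ for all $s\ge1$ and small $\varepsilon$.

**The fund.** Summing the series,
$$Y_1=\frac{p-g}{1-\delta}+\ell\delta^\ell g+\frac{\delta^\ell g}{1-\delta}-\ell\delta^\ell g=\frac{p-(1-\delta^\ell)g}{1-\delta}.$$
Since $Z_H=f+\delta Y_1+O(\varepsilon)$, we get
$$B=\delta f+\delta\beta\big(p-(1-\delta^\ell)g\big)+O(\varepsilon).$$
By the strict form of (4), $\varphi(B)\ge f+4\varepsilon$ for small $\varepsilon$. We may also assume $V\ge V'+4\varepsilon$.

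**Verification.** The right side of (8) is now at most $R_s-f$ for a payer and $(R_s-V')^+$ for a neutral ISP. So (8) holds in $H$ for $s\ge1$. At date 0 of $H$ and throughout $L$, the right side is zero and present values are nonnegative for small $\varepsilon$. Both funds exceed $n\bar r$ for small $\varepsilon$.

Apply Lemma 3 with $s_0=\ell+1$. On the path, all markups are at least $p-3\varepsilon$, and side-payments total $2n\varepsilon/\delta$ per period. With Lemma 1 and Appendix B, this completes the proof of Theorem 1. ∎

For a stationary plan in which the payers' total revenue is $p$ at every date, direct computation gives

$$Z=\frac{p-2n\varepsilon}{1-\delta},\qquad\delta Z-2n\varepsilon=\beta p-\frac{2n\varepsilon}{1-\delta}.\tag{10}$$

If the second quantity is positive, then $Z>n\bar r$ and the payers' present values are nonnegative.

*Proof of Theorem 2, part 1.* Let $K=\{1\}$, and let $H=L$ be the following stationary plan. ISP 1 posts $p$, and all others post $d=p-V+3\varepsilon$. Every CP chooses $q_p$ on ISP 1 and withholds from the others. By (1), ISP 1 serves everyone.

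Since $m\ge3$, every ISP has a rival who posts $d$. As $\varphi\le V$, condition (8) follows from
$$p-V+5\varepsilon\le\varphi\Big(\beta p-\frac{2n\varepsilon}{1-\delta}\Big).$$
This holds for small $\varepsilon$ because $p<p^\circ$, and it involves neither $m$ nor $k$. Lemma 3 applies. ∎

## Appendix D: Proofs of the Corollaries

*Proof of Corollary 1.*

1) Since $\delta+\delta\beta=\beta$ and $p_\infty\le V$, the pair $(p_\infty,p_\infty)$ is feasible. Conversely, (3), (4) and $f^*\le p^*$ give
$$p^*\le\varphi(\beta p^*)+\frac P{k(1-\delta)}.$$
So every limit point $p$ of $p^*$ satisfies $p\le\varphi(\beta p)$, and hence $p\le p_\infty$.

2) By (2), $p\le\varphi(\beta p)$ has a positive solution exactly when $n\beta\ge1$. Also $\varphi(\beta V)=V$ when $\beta\ge1$.

3) The concave function $\varphi(\beta p)-p$ is positive for small $p>0$ and zero at $p_\infty$. So it is positive on $(0,p_\infty)$. Let $H=L$ be the stationary plan in which all non-neutral ISPs are payers and post $p$, neutral ISPs post $p+2\varepsilon$, and nothing is withheld. By (10), Lemma 3 applies once $\beta p>2n\varepsilon/(1-\delta)$ and
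$$p+4\varepsilon\le\varphi\Big(\beta p-\frac{2n\varepsilon}{1-\delta}\Big).$$
Both conditions hold for small $\varepsilon$ and involve neither $m$ nor $k$.

4) Write $v_j=v(\{j\})$. For $x>0$ the weights $y_j=v_j/x$ are feasible, so $\tau(x)\le V/x$.

For $0\le x<V$ and any feasible $y$, order the CPs by increasing $y_j/v_j$. The shortest initial segment of value greater than $x$ is $x$-blocking, and its value is at most $x+\mu V$. It therefore carries at most a fraction $(x+\mu V)/V$ of the total weight. So $\tau(x)\ge V/(x+\mu V)$. Minimizing over $x$,
$$\min\{V,\ 2\sqrt{BV}-\mu V\}\le\varphi(B)\le\min\{V,\ 2\sqrt{BV}\}.$$
Taking $B=\beta V$ gives the first claim. The upper bound gives $p_\infty\le V\min(1,4\beta)$. By the lower bound, every smaller positive $p$ satisfies $p\le\varphi(\beta p)$ for small $\mu$.

5) After a merger, the blocking sets are the original ones that contain both merged CPs or neither. Adding the two weights preserves feasibility. So $\tau$, $\varphi$ and $p^*$ do not increase. ∎

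*Proof of Corollary 2.* The feasible set is convex and contains $(0,0)$. So $\min(p^*,V)$ is the largest feasible $p\le V$. For such $p$, the constraints are $f\ge\lambda_kp$ and $f\le\varphi(\delta f+\delta\beta p)$. They do not involve $\ell$, and they tighten as $k$ grows. If $k\le1/(1-\delta)$, then $\lambda_k\le0$ and $(V,0)$ is feasible. ∎

## Appendix E: Proof of Theorem 3

With $k=0$, CP $j$ earns at most $\kappa_jq_f$ in a period, with equality exactly when she withholds from no ISP. She can secure this amount in every period. So she never withholds, after any history, and all ISPs offer the same content value.

Let $d$ be the lowest markup in period 0 of an SPNE. By (1), $R_0\le d+\varepsilon$. If $d\ge\varepsilon$, any ISP can serve all EUs by posting $d-\varepsilon$. Payoffs of ISPs are nonnegative, so in either case each has present value at least $R_0-2\varepsilon$.

Let $\bar R$ be the supremum of $R_0$ over all SPNE. It bounds the average markup in every period, so the ISPs' present values sum to at most $\bar R/(1-\delta)$. Hence $m(\bar R-2\varepsilon)\le\bar R/(1-\delta)$, that is, $\lambda_m\bar R\le2\varepsilon$. Finally, $\lambda_m>0$ because $\delta<1-1/m$. ∎
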